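# A short proof of the complexity bounds for tensor-product sum factorization in Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider tensor-product B-splines of order $p$ in $d$ dimensions and Gauss quadrature with $p$ nodes per element and direction. Bressan and Takacs showed that, given the coefficient and the univariate functions at the nodes, sum factorization forms the system matrix with $O(p^{d+2})$ operations per unknown and applies it with $O(p^{d+1})$. This holds on the whole patch, and on macro-elements with at least $p$ elements in every direction except possibly one. We derive these bounds, and their general form for tensor-product Petrov–Galerkin discretizations with tensor-product quadrature, from one counting argument. All macro-elements that use a given intermediate index meet a set of at most $2^{d-1}$ points, so there are at most $2^{d-1}$ of them. This replaces the estimates of local dimensions and the covering induction of the original proof.

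## 1. Introduction

Isogeometric Analysis [7] discretizes partial differential equations with splines. For high spline orders, forming the system matrix is expensive. With $N$ unknowns, order $p$ and dimension $d$, a direct use of Gauss quadrature takes $O(p^{3d}N)$ operations.

*Sum factorization*, which goes back to spectral methods [8], carries out the quadrature sum one direction at a time. Antolín, Buffa, Calabrò, Martinelli, and Sangalli [1] used it on each element and obtained the cost $O(p^{2d+1}N)$. *Weighted quadrature* [3], *low rank approximation* [6] and *interpolation with look-up* [9] save further work by changing the approximation of the integrals.

Bressan and Takacs [2] proved that the Gauss quadrature matrix itself can be formed with $O(p^{d+2}N)$ operations, either globally or on macro-elements that may be thin in one direction. We take this statement as their main theorem, together with its general and matrix-free versions [2, (16)–(23) and Examples 3, 6, 7]. Their analysis first solves a cost recurrence for the global algorithm. It then applies the result on each macro-element, compares the local number of nodes with the local dimension, and bounds the sum of the local dimensions by a repetition ratio. For thin macro-elements this ratio is bounded by an induction on $d$. It grows like $p$, and the lost factor has to be recovered from the local estimate.

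Here we count how often an operation of the global algorithm is repeated by the macro-elements. Suppose that $i-1$ directions have been summed. An index of the current array then describes a set of nodes that extends only in those $i-1$ directions. A macro-element that meets this set, and is large in those directions, contains one of its at most $2^{i-1}$ corners. Since macro-elements are disjoint, at most $2^{i-1}$ of them use the index. The last direction never enters the argument, so the macro-elements may be thin there. One proof thus covers the global method and both kinds of macro-elements, for assembling as well as for matrix-free application.

The other ingredients are known. The direction-by-direction operation count is standard; Sangalli and Tani [10, Sections 2.3 and 3] give it for sparse Kronecker products and use it for matrix-free methods. Indexing a matrix by one pair of functions per direction appears, for instance, in [6] and [5, Section 3.3]. Lemma 1 and the idea of its proof are from [2]. Counting disjoint boxes by corners is a familiar device in the packing and piercing of boxes, cf. [4]. To our knowledge, its use on the intermediate arrays of sum factorization is new. The proof below uses none of these works as a black box.

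Section 2 fixes the setting. Section 3 contains the algorithm and the proof, Section 4 specializes the result to B-splines, and Section 5 concludes.

## 2. Bilinear forms and tensor-product discretizations

For each direction $\delta=1,\dots,d$, we are given a finite set of nodes $\mathbb X_\delta\subset[0,1]$ with weights $\omega_\delta$, trial functions $(\phi_{\delta,n})_{n=1}^{N_\delta}$ and test functions $(\psi_{\delta,m})_{m=1}^{M_\delta}$. The functions need not be linearly independent. Put

$$
\mathbb X=\prod_{\delta}\mathbb X_\delta,\quad
\omega(\mathbf x)=\prod_\delta\omega_\delta(x_\delta),\quad
\phi_{\mathbf n}(\mathbf x)=\prod_\delta\phi_{\delta,n_\delta}(x_\delta),\quad
\psi_{\mathbf m}(\mathbf x)=\prod_\delta\psi_{\delta,m_\delta}(x_\delta),
$$

and $N=\prod_\delta N_\delta$, $M=\prod_\delta M_\delta$. For an arbitrary coefficient $\mathcal F:\mathbb X\to\mathbb R$, the matrix of interest is

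$$
\mathtt A_{\mathbf m,\mathbf n}=\sum_{\mathbf x\in\mathbb X}\omega(\mathbf x)\,\mathcal F(\mathbf x)\,\phi_{\mathbf n}(\mathbf x)\,\psi_{\mathbf m}(\mathbf x). \tag{1}
$$

Partial derivatives of product functions are product functions. The matrix of a differential operator of fixed order, or each block of a system, is therefore a sum of a fixed number of matrices (1).

For each univariate function, fix an interval such that the function vanishes at all nodes outside it. We call the function *active* at the nodes inside this interval. The choice made in [2] is the convex hull of the set where the function is non-zero. Let $p_\delta\ge1$ and $q_\delta\ge1$ bound the numbers of trial and test functions, respectively, that are active at any one node of $\mathbb X_\delta$. Set $p=\max_\delta\max\{p_\delta,q_\delta\}$.

As in [2, Section 3.2], we count floating point operations and take the values of $\mathcal F$ and of the univariate functions at the nodes as given. The constants hidden in $\lesssim$ depend only on $d$ and on the constants in the hypotheses.

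## 3. Sum factorization on boxes

### 3.1. Prerequisites

All the computations concern a linear map of the form

$$
(Tf)(j_1,\dots,j_d)=\sum_{\mathbf x\in\mathbb X}g_{1,j_1}(x_1)\cdots g_{d,j_d}(x_d)\,f(\mathbf x),\qquad j_\delta\in J_\delta . \tag{2}
$$

We use three instances.

| map | index $j$ | factor $g_{\delta,j}$ | $j$ is active where | $r_\delta$ | $L_\delta$ |
|---|---|---|---|---|---|
| $T_{\Phi\Psi}$ | $(m,n)$ | $\omega_\delta\,\phi_{\delta,n}\,\psi_{\delta,m}$ | both functions are | $p_\delta q_\delta$ | $q_\delta N_\delta+p_\delta M_\delta$ |
| $T_\Psi$ | $m$ | $\omega_\delta\,\psi_{\delta,m}$ | $\psi_{\delta,m}$ is | $q_\delta$ | $M_\delta$ |
| $T_\Phi$ | $n$ | $\phi_{\delta,n}$ | $\phi_{\delta,n}$ is | $p_\delta$ | $N_\delta$ |

The set $J_\delta$ consists of the indices that are active at some node; the others only produce zeros. At most $r_\delta$ indices are active at each node. By (1),

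$$
T_{\Phi\Psi}\mathcal F\ \text{ lists the entries of }\mathtt A,\qquad
\mathtt A\mathbf u=T_\Psi\big(\mathcal F\cdot T_\Phi^{\top}\mathbf u\big), \tag{3}
$$

where the dot is the pointwise product on $\mathbb X$.

**Lemma 1.** *In all three instances, $\#J_\delta\le L_\delta$.*

*Proof.* Only the pairs need an argument. The first node at which a pair is active is the first active node of one of its two members. At most $q_\delta$ test functions are active at the first node of a given trial function, and at most $p_\delta$ trial functions at the first node of a given test function. ∎

### 3.2. Formulation of the algorithm

A *box* is a product $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_d$ of non-empty intervals. Let $\mathbb X_{\mathcal D,\delta}=\mathbb X_\delta\cap\mathcal D_\delta$, and let $J_{\mathcal D,\delta}$ be the set of indices active at some node of $\mathbb X_{\mathcal D,\delta}$. For $i=0,\dots,d$, put

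$$
S_i(\mathcal D)=J_{\mathcal D,1}\times\dots\times J_{\mathcal D,i}\times\mathbb X_{\mathcal D,i+1}\times\dots\times\mathbb X_{\mathcal D,d}.
$$

Let $\mathcal P$ be a finite set of pairwise disjoint boxes. The global method is the case $\mathcal P=\{[0,1]^d\}$.

> **Algorithm 1** (Sum factorization). Start with the result zero. For each $\mathcal D\in\mathcal P$:
>
> 1. Let $f_0$ be the restriction of $f$ to $S_0(\mathcal D)$.
> 2. For $i=1,\dots,d$, perform *pass* $i$: set $f_i=0$ on $S_i(\mathcal D)$; then, for each $s=(j_1,\dots,j_{i-1},x_i,\dots,x_d)\in S_{i-1}(\mathcal D)$ and each $j_i$ active at $x_i$, perform the *update*
> $$f_i(j_1,\dots,j_i,x_{i+1},\dots,x_d)\mathrel{+}= g_{i,j_i}(x_i)\,f_{i-1}(s).$$
> 3. Add $f_d$ to the entries of the result indexed by $S_d(\mathcal D)$.

Pass $i$ carries out the sum over $x_i\in\mathbb X_{\mathcal D,i}$ in (2) and omits only vanishing terms. Hence step 3 adds the contribution of the nodes in $\mathcal D$. If the boxes cover $\mathbb X$, the result is $Tf$. This remains true if the order of the directions varies from box to box.

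Each pass is a multiplication by a sparse matrix with one entry per update. To apply $T^\top$, we restrict the input to $S_d(\mathcal D)$ and run the passes backwards, exchanging source and target in every update. The number of updates is the same.

An update takes at most four floating point operations. Every index of $f_1,\dots,f_d$ occurs in an update, so initialization and step 3 change the cost only by a constant factor. We therefore define the cost $\mathfrak C$ as the number of updates. The $\#\mathbb X$ pointwise products in (3) are dominated by the first term of (4) below.

*Note.* On one box, the recursive Algorithms 1 and 2 of [2] compute the slices $f_i(\,\cdot\,,x_{i+1},\dots,x_d)$ for $T_{\Phi\Psi}$ and $T_\Psi$. They perform the same updates in depth-first order, skipping some whose factor is zero. Algorithm 3 of [2] does likewise for $T_\Phi^\top$, with the directions numbered in reverse. The bounds below thus apply to those algorithms too.

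### 3.3. Complexity analysis

We call a box $\mathcal D$ *wide in direction $\delta$* if no trial or test function of that direction is active both at a node to the left of $\mathcal D_\delta$ and at a node to its right. The box $[0,1]^d$ is wide in every direction.

**Theorem 2.** *Let $\mathcal P$ be a finite set of pairwise disjoint boxes, each wide in the directions $1,\dots,d-1$. For each of the three maps, Algorithm 1 and its transpose satisfy*

$$
\mathfrak C\le\sum_{i=1}^d\min\{2^{i-1},\#\mathcal P\}\;r_i\,\prod_{\delta<i}L_\delta\,\prod_{\delta\ge i}\#\mathbb X_\delta . \tag{4}
$$

*Proof.* Consider pass $i$. By Lemma 1, there are at most $\prod_{\delta<i}L_\delta\prod_{\delta\ge i}\#\mathbb X_\delta$ tuples

$$
s=(j_1,\dots,j_{i-1},x_i,\dots,x_d)\in J_1\times\dots\times J_{i-1}\times\mathbb X_i\times\dots\times\mathbb X_d .
$$

Each causes at most $r_i$ updates in every box $\mathcal D$ with $s\in S_{i-1}(\mathcal D)$. It suffices to show that there are at most $2^{i-1}$ such boxes.

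For $\delta<i$, let $a_\delta$ and $b_\delta$ be the first and the last node at which $j_\delta$ is active. If $s\in S_{i-1}(\mathcal D)$, the interval $\mathcal D_\delta$ meets $[a_\delta,b_\delta]$. It must contain $a_\delta$ or $b_\delta$. Otherwise $j_\delta$, and hence a trial or test function, would be active on both sides of it, which is excluded because $\delta\le d-1$. For $\delta\ge i$, the interval $\mathcal D_\delta$ contains $x_\delta$. So $\mathcal D$ contains a point of

$$
\{a_1,b_1\}\times\dots\times\{a_{i-1},b_{i-1}\}\times\{x_i\}\times\dots\times\{x_d\}.
$$

This set depends only on $s$ and has at most $2^{i-1}$ points, and the boxes are disjoint. ∎

Write $\mathfrak C_{ass}$, $\mathfrak C_{app}$ and $\mathfrak C_{eval}$ for the costs of $T_{\Phi\Psi}$, $T_\Psi$ and $T_\Phi^\top$. For the global method, (4) gives

$$
\mathfrak C_{ass}\le\sum_{i=1}^d p_iq_i\prod_{\delta<i}(q_\delta N_\delta+p_\delta M_\delta)\prod_{\delta\ge i}\#\mathbb X_\delta,
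\qquad
\mathfrak C_{app}\le\sum_{i=1}^d q_i\prod_{\delta<i}M_\delta\prod_{\delta\ge i}\#\mathbb X_\delta .
$$

These are the general upper bounds (16) and (20) of [2]. It remains to insert the number of nodes.

**Corollary 3.** *Let $\mathcal P$ be a finite set of pairwise disjoint boxes covering $\mathbb X$. Assume that each box is wide in all directions with at most one exception, which may depend on the box. Process the exceptional direction last and the others in increasing order. Then, for $1\le k\le p$ and with each hypothesis imposed for all $\delta$,*

$$
\begin{aligned}
M_\delta\lesssim N_\delta,\quad \#\mathbb X_\delta&\lesssim kN_\delta &&\Rightarrow& \mathfrak C_{ass}&\lesssim k\,p^{d+1}N,\\
\#\mathbb X_\delta&\gtrsim q_\delta N_\delta+p_\delta M_\delta &&\Rightarrow& \mathfrak C_{ass}&\lesssim p^2\,\#\mathbb X,\\
\#\mathbb X_\delta&\lesssim kM_\delta &&\Rightarrow& \mathfrak C_{app}&\lesssim k^d\,p\,M,\\
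\#\mathbb X_\delta&\gtrsim M_\delta &&\Rightarrow& \mathfrak C_{app}&\lesssim p\,\#\mathbb X .
\end{aligned}
$$

*The last two lines also hold for $\mathfrak C_{eval}$, with $N_\delta$ and $N$ in place of $M_\delta$ and $M$.*

*Proof.* Group the boxes into at most $d$ classes according to their last direction. After renumbering the directions, Theorem 2 applies to each class. In the first case, the $i$-th term of (4) is $\lesssim p^2p^{i-1}k^{d-i+1}N\le kp^{d+1}N$. In the third, it is $\lesssim p\,k^{d-i+1}M\le k^dpM$. In the other two, $L_\delta\lesssim\#\mathbb X_\delta$, so it is $\lesssim r_i\,\#\mathbb X$. The argument for $\mathfrak C_{eval}$ is the same as for $\mathfrak C_{app}$. ∎

For one box, with $k=p$ and $k=1$, these are the estimates (17)–(19) and (21)–(23) of [2].

*Remark 1.* In [2, Section 4.1], each box may carry its own tensor-product quadrature $\mathbb X_{\mathcal D}$ and its own tensor-product generating sets, of sizes $N_{\mathcal D}$ and $M_{\mathcal D}$. Each local entry is added to at most one global entry. Suppose that $\sum_{\mathcal D}N_{\mathcal D}\le RN$ and $\sum_{\mathcal D}M_{\mathcal D}\le RM$, and that the relevant hypothesis of Corollary 3 holds uniformly for the local data. Adding up the one-box estimates gives the same bounds with $RN$, $RM$ and $\sum_{\mathcal D}\#\mathbb X_{\mathcal D}$ in place of $N$, $M$ and $\#\mathbb X$. These are the estimates of that section. We do not revisit their applications to hierarchical and multipatch bases.

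## 4. Sum factorization for B-spline bases

Let the trial and test functions be the same tensor-product B-splines of orders $p_1,\dots,p_d$ over open knot vectors, or fixed piecewise derivatives of them. Interior knots may be repeated. The univariate *elements* are the half-open intervals between consecutive distinct knots, with the last one closed. The interval assigned to a B-spline and to its derivatives is the union of the elements on which the B-spline is not identically zero.

In direction $\delta$, each such interval consists of at most $p_\delta$ elements, each element lies in exactly $p_\delta$ such intervals, and there are at most $N_\delta$ elements. In particular, the orders can serve as the parameters $p_\delta=q_\delta$ of Section 2. A *macro-element* is a box whose sides are unions of elements.

**Corollary 4.** *In this setting, let the quadrature have at most $k$ nodes per element and direction, where $1\le k\le p$. Let $\mathcal P$ be either $\{[0,1]^d\}$ or a partition of $[0,1]^d$ into macro-elements, each having at least $p_\delta-1$ elements in direction $\delta$ for all but at most one $\delta$. With the directions ordered as in Corollary 3,*

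$$
\mathfrak C_{ass}\lesssim k\,p^{d+1}N,\qquad \mathfrak C_{eval}+\mathfrak C_{app}\lesssim k^d\,p\,N .
$$

*Proof.* If a function were active on both sides of $p_\delta-1$ or more consecutive elements, its interval would contain at least $p_\delta+1$ elements. So every box is wide in all directions but at most one. Since $M_\delta=N_\delta$ and $\#\mathbb X_\delta\le kN_\delta$, Corollary 3 applies. ∎

This contains Examples 3, 6 and 7 of [2], whose macro-elements have at least $p_\delta$ elements in the wide directions.

**Example 1** (Gauss quadrature). With $p_\delta$ Gauss nodes per element in direction $\delta$, we take $k=p$. Globally, and on the partitions of Corollary 4, the matrix is formed with $O(p^{d+2}N)$ operations. A matrix-free product, including the evaluation of the trial function at the nodes, takes $O(p^{d+1}N)$ operations.

**Example 2** (Weighted quadrature). For maximally smooth splines, the rules of [3] have $\#\mathbb X_\delta\lesssim N_\delta$. Their univariate weights depend on the test function and vanish outside its closed support. Following [2], we regard these weights as the test functions and set $\omega=1$. We assign to them the closed supports as intervals. Then we may take $q_\delta=2p_\delta$, and a side with at least $p_\delta$ elements is wide. Corollary 3 with $k=1$ gives $O(p^{d+1}N)$ for assembling and $O(pN)$ for a matrix-free product. This holds globally and on macro-elements with at most one shorter side.

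The next two remarks are not needed for the bounds above.

*Remark 2.* The corner argument also explains the covering bound that is proved by induction in [2, Proposition 10]. Consider a block of $p_1\times\dots\times p_d$ elements, and a macro-element that meets it and has at least $p_\delta$ elements in direction $\delta$ for all but one $\delta$. In each of those directions, its side contains the first or the last element of the block. So it contains an element lying along an edge of the block. There are at most

$$
2^d+2^{d-1}\sum_{\delta=1}^d\max\{p_\delta-2,0\}
$$

such elements, and hence at most that many disjoint macro-elements of this kind. This is exactly the number found in [2].

*Remark 3.* For Algorithm 1, the macro-elements cannot be much smaller. Take the mass matrix, all orders equal to $p$, and Gauss quadrature. Every macro-element has $\#J_{\mathcal D,\delta}\ge p^2$ and $\#\mathbb X_{\mathcal D,\delta}\ge p$, and $p^2$ pairs are active at each node. The last pass alone gives $\mathfrak C_{ass}\ge p^{2d+1}\,\#\mathcal P$. If $N$ is comparable to the number of elements, the cost $O(p^{d+2}N)$ therefore requires $\gtrsim p^{d-1}$ elements per box on average.

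## 5. Conclusions

For tensor-product discretizations and quadratures, the bounds of Bressan and Takacs for global and macro-element sum factorization follow from the single estimate (4). Its proof needs the number of overlapping univariate pairs and the fact that disjoint boxes cannot contain the same corner. If all boxes are wide in the first $d-1$ directions, each update of the global algorithm is repeated at most $2^{d-1}$ times, whatever the number of nodes. No condition is needed in the last direction because no pass follows it.
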